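# How Many Exercise Regions Does a Multiple Exercise American Option Need?

Claude

*Autonomous unpublished manuscript*

**Abstract** On a finite arbitrage-free lattice, the optimal policy for an American claim with non-negative payoffs and $h$ exercise rights uses up to $h$ exercise regions, one for each number of rights left. We ask how much of the lower hedging price is lost when these numbers are grouped into $m$ intervals, each of which must use a single region. In a complete market the loss is at most the price of $2\lceil h/m\rceil$ single exercise claims. In any market it is at most a fraction $3/\sqrt m$ of the price. For $h\ge 96m$ both orders are attained by put options, at any positive interest rate, on suitably built lattices. Measured against $h$ single exercise claims, the worst-case loss is therefore of order $1/m$ in complete markets and $1/\sqrt m$ in incomplete ones. With one region, the worst-case fraction of the price retained over all markets is exactly $h/(2h-1)$.

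**Keywords** American options • Swing options • Multiple exercise rights • Exercise regions • Recombinant trees • Lower hedging price

## 1 Introduction

Options with several exercise rights are usually priced on a stack of lattices, with one copy for each number of remaining rights [10]. Each copy has its own exercise region. Carmona and Touzi [4] and Ano [1] study the boundaries of these regions for the put. Meinshausen and Hambly [14] work with the marginal values of the rights, and Bardou et al. [3] prove concavity of the price in the volume constraints. Tashiro [16] prices swing options on incomplete lattices by mathematical programming.

Giandomenico and Pınar [8] show that one region can be enough. For a call, or for a put at zero interest, an optimal buyer exercises in the last $h$ periods. They observe that this fails for a put at positive interest. Following [6], they also caution that path-independent strategies on recombinant trees may be suboptimal. For exercise decisions on such a tree, the only relevant trace of the path is the number of rights left. This suggests a quantitative question: when one region is not enough, how many are?

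The closest results we know come from revenue management. Jiang [11], building on Ma et al. [13], gives a bid price policy for Markovian arrivals that ignores the inventory level until stock runs out. In our terms, one region retains half of the price in a complete market. Elmachtoub and Shi [7] bound the performance of inventory-independent prices for reusable resources by Erlang's loss formula. Arlotto and Gurvich [2] obtain a horizon-free regret bound for multiple selection, but for i.i.d. rewards with finite support, a fully observed budget and a clairvoyant benchmark. We know of no earlier work that determines the loss as a function of the number of regions.

We determine its worst-case order, uniformly in the horizon and the lattice, and find that it depends on market completeness. For an error of $\varepsilon$ single exercise prices per right, and $h$ large, the number of regions needed is of order $1/\varepsilon$ in complete markets and $1/\varepsilon^2$ in incomplete ones.

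Three restrictions should be kept in mind. Only exercise is simplified, so the hedge may still depend on the path. The counts sharing a region must be consecutive, which is automatic when regions are nested. Finally, the lower bounds use specially built lattices with long horizons, in which distinct nodes may carry the same stock price.

Sections 2 and 3 set up the market and the restricted problem. Section 4 contains the results and proofs, and Sect. 5 lists open questions.

## 2 The Lattice and American Contingent Claims

A *lattice* has finite sets of nodes $\mathcal N_0=\{0\},\mathcal N_1,\dots,\mathcal N_T$. A node $n\in\mathcal N_t$ with $t<T$ has a non-empty set of children $\mathcal C(n)\subset\mathcal N_{t+1}$. A node may have several parents.

The riskless asset grows by a factor $R$ per period, and all amounts are discounted. Node $n$ carries a stock price $S_n>0$ and a payoff $F_n\ge0$. For a put with strike $K$ we have $F_n=(KR^{-t}-S_n)^+$ on $\mathcal N_t$. The holder may collect the payoff at most once per date and at most $h$ times in all.

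Let $\mathcal Q_n$ be the set of probability vectors $q$ on $\mathcal C(n)$ with $\sum q_{n'}S_{n'}=S_n$. We assume no arbitrage, that is, each $\mathcal Q_n$ contains a strictly positive vector. The market is *complete* if each $\mathcal Q_n$ is a single point. For a function $X$ on the nodes, put

$$\bar X_n=\min_{q\in\mathcal Q_n}\sum_{n'\in\mathcal C(n)}q_{n'}X_{n'},$$

with $\bar X_n=0$ on $\mathcal N_T$. The map $X\mapsto\bar X$ is monotone, positively homogeneous and superadditive. In a complete market it is linear.

## 3 The Formulation

Unfold the lattice into its tree of paths and consider the buyer's mixed-integer program of [8]. When the exercise variables $e$ are fixed, its value is the minimum of $\mathbb E^Q\sum_tF_te_t$ over martingale measures $Q$ [8, 12]. This minimum can be taken node by node. Hence the lower hedging price is $V_0(h)$, where

$$V_n(0)=0,\qquad V_n(k)=\max\{\bar V_n(k),\ F_n+\bar V_n(k-1)\}.$$

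Write $v_n(k)=V_n(k)-V_n(k-1)$ and $c_n(k)=\bar V_n(k)-\bar V_n(k-1)$. By backward induction both sequences are non-negative and non-increasing in $k$. Indeed, averages and minima preserve concavity and monotonicity, and $V_n(k)=\bar V_n(k)+(F_n-c_n(k))^+$ gives

$$v_n(k)=\operatorname{median}\{c_n(k-1),\,F_n,\,c_n(k)\},\tag{1}$$

with $c_n(0)=+\infty$. Thus $v_n$ arises by inserting $F_n$ into the sorted list $c_n$. In particular $V_0(h)\le hV_0(1)$.

**Definition 1.** An *$m$-region policy* is a partition of $\{1,\dots,h\}$ into at most $m$ intervals, called *blocks*, together with a set of nodes, called a *region*, for each block. A holder with $k\ge1$ rights left exercises exactly when the current node lies in the region of the block containing $k$.

We call $k$ the *count*. The price that a policy supports is $U_0(h)$. Here $U_n(0)=0$, and $U_n(k)$ equals $F_n+\bar U_n(k-1)$ if the policy exercises and $\bar U_n(k)$ otherwise. We study the loss

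$$L_m=V_0(h)-\max\{U_0(h):\ m\text{-region policies}\}.$$

Both the blocks and the regions may be tailored to the market. Clearly $L_m=0$ for $m\ge h$. In the cases covered by the delay theorem of [8], already $L_1=0$.

## 4 The Main Result

**Proposition 1.** *Let $1\le m\le h$, and consider a claim with non-negative payoffs on an arbitrage-free lattice.*

1. *If the market is complete, then $L_m\le 2\lceil h/m\rceil\,V_0(1)$.*
2. *In every market, $L_m\le 3V_0(h)/\sqrt m\le 3hV_0(1)/\sqrt m$.*
3. *Let $h\ge96m$, $K>0$ and $R>1$. There are a complete market and an incomplete market in which the put with strike $K$ has $V_0(1)>0$ and, respectively,*
$$L_m\ge\frac{hV_0(1)}{600\,m},\qquad L_m\ge\frac{hV_0(1)}{600\sqrt m}.$$

The three parts are proved in Sects. 4.1–4.3. We have not optimized the constants.

### 4.1 The Case of Complete Markets

Given a partition, the *midpoint policy* assigns to the block $[a,b]$ the region

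$$\{n:\ F_n\ge\tfrac12(c_n(a)+c_n(b))\}.$$

We work under the martingale measure and index quantities along the random path by time. Let $k_t$ be the count on arrival at date $t$, and let $e_t=k_t-k_{t+1}$. Define the regret

$$r_t=V_t(k_t)-e_tF_t-\bar V_t(k_{t+1}).$$

Telescoping gives $V_0(h)-U_0(h)=\mathbb E\sum_tr_t$. The regret vanishes if $k_t=0$. Otherwise it equals $(c_t(k_t)-F_t)^+$ if the holder exercises and $(F_t-c_t(k_t))^+$ if the holder waits. For $k_t\in[a,b]$, the choice of the midpoint therefore gives

$$r_t>0\ \Longrightarrow\ r_t\le\min\{c_t(a)-F_t,\ F_t-c_t(b)\}.\tag{2}$$

In particular, blocks of length one cause no regret. The next lemma shows that the regrets of longer blocks do not accumulate from one block to the next.

**Lemma 1.** *In a complete market, let the range of counts $(A,A']$ be a union of blocks of length at most $s$. Then the midpoint policy satisfies*

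$$\mathbb E\sum_t r_t\mathbf 1\{A<k_t\le A'\}\le 2s\,v_0(A-s+1),$$

*where $v_0(j)=V_0(1)$ for $j\le0$.*

*Proof.* We first extend the marginal values to non-positive indices. Define a martingale by $Z_0=V_0(1)$ and $Z_{t+1}=Z_t+V_{t+1}(1)-\bar V_t(1)$. Then $Z_t\ge V_t(1)=\max\{F_t,c_t(1)\}$. Put $c_t(j)=v_t(j)=Z_t$ for $j\le0$. Now (1) holds for every integer $j$, and

$$v_t(j)\ge c_t(j)=\mathbb E_t[v_{t+1}(j)]\qquad(t<T).\tag{3}$$

Next we follow the marginal values in a window that moves with the holder. Let $I(k)=\{k-s+1,\dots,k+s\}$, and set

$$y_t=(v_t(j))_{j\in I(k_t)},\qquad x_t=(c_t(j))_{j\in I(k_{t+1})}.$$

Since $k_{t+1}$ is known at date $t$, (3) gives $\mathbb E_t[y_{t+1}]=x_t$. For a finite list $x$, define the convex function

$$\Lambda(x)=\sum_i\max_j|x_i-x_j|.$$

We claim that whenever $A<k_t\le A'$,

$$\Lambda(y_t)+r_t\le\Lambda(x_t).\tag{4}$$

Let $[a,b]$ be the block of $k_t$. It lies in $I(k_{t+1})$, so $\max x_t\ge c_t(a)$ and $\min x_t\le c_t(b)$. Formula (1) then gives two cases.

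- If the holder waits, then $F_t\le\max x_t$, and $y_t$ arises from $x_t$ by inserting $F_t$ and deleting the smallest entry.
- If the holder exercises, then $F_t\ge\min x_t$, and $y_t$ arises from $x_t$ by inserting $F_t$ and deleting the largest entry.

If $F_t\notin[\min x_t,\max x_t]$, the deleted entry is $F_t$ itself. Then $y_t=x_t$, and $r_t=0$ by (2).

Otherwise let $D=\max x_t-\min x_t$. Inserting $F_t$ leaves the old terms of $\Lambda$ unchanged and adds the term

$$D-\min\{\max x_t-F_t,\ F_t-\min x_t\}\le D-r_t.$$

Deleting an extreme entry removes a term equal to $D$ and increases no other term. This proves (4).

The indicator $\chi_t=\mathbf 1\{A<k_t\le A'\}$ is known at date $t-1$. By (4) and Jensen's inequality,

$$\mathbb E\sum_t\chi_tr_t\le\mathbb E\sum_t\chi_t\big(\Lambda(x_t)-\Lambda(x_{t-1})\big),$$

where $\Lambda(x_{-1})=0$. Let $\tau$ be the first date with $k_{\tau+1}=A$, or $T$ if there is none. The dates with $\chi_t=1$, if any, form an interval ending at $\tau$. The last sum is therefore at most

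$$\Lambda(x_\tau)\le2s\max x_\tau\le 2s\,v_\tau(A-s+1).$$

By (3), $v_t(A-s+1)$ is a supermartingale, and optional sampling finishes the proof. □

Part 1 follows by taking $A=0$, $A'=h$ and $s=\lceil h/m\rceil$. The function $\Lambda$ plays a role analogous to Glimm's interaction potential for conservation laws [9].

### 4.2 The Case of Incomplete Markets

Identity (3) is no longer available, so we use a different policy. It applies the linear value approximation of [11, 13] within each block.

Let $s=\lceil h/m\rceil$ and $p=1/s$. Block $j$ consists of the counts $k\le h$ in $((j-1)s,js]$. Put $u^0=0$ and $\sigma^0=+\infty$, and for $j\ge1$ define

$$\sigma^j_n=p(\bar u^j_n-\bar u^{j-1}_n),\qquad u^j_n=\bar u^j_n+(F_n-\sigma^j_n)^+.\tag{5}$$

The region of block $j$ is $\{n:F_n>\sigma^j_n\}$.

*Step 1: the policy earns the linear interpolation of $u$.* If $u^j$ is concave in $j$ at the children of $n$, then $\sigma_n^j$ is non-increasing in $j$. By (5), $p(u^j_n-u^{j-1}_n)$ then lies in $[\sigma^j_n,\sigma^{j-1}_n]$. So concavity holds at every node. We claim that

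$$U_n(k)\ge(1-\theta)u_n^{j-1}+\theta u_n^j\quad\text{for counts }k=(j-1+\theta)s,\ 0\le\theta\le1.\tag{6}$$

Assume this at the children of $n$, and let $k$ lie in block $j$. Apply superadditivity at $k$ if the policy waits, and at $k-1$ if it exercises. In both cases

$$U_n(k)\ge(1-\theta)\bar u_n^{j-1}+\theta\bar u_n^j+(F_n-\sigma_n^j)^+.$$

Since $\sigma_n^j\le\sigma_n^{j-1}$, this proves (6).

*Step 2: an inequality for Erlang's formula.* Let $P_j(x)=\sum_{i=0}^jx^i/i!$, and let $B(j,x)=x^j/(j!\,P_j(x))$ be Erlang's loss formula. Messerli [15] proved that $B(j,x)$ is convex in $j=0,1,2,\dots$ for each $x>0$.

Put $\rho_j=1-B(j,\cdot)=P_{j-1}/P_j$, with $\rho_0=0$, and put $\delta_j=\rho_j-\rho_{j-1}$. For $j\ge1$, the identity $P_j'=P_{j-1}$ gives

$$\rho_j'=-\rho_j\delta_j,\qquad(1/\rho_j)'=\delta_j/\rho_j=1-\rho_{j-1}/\rho_j.$$

The ratio $\rho_{j-1}/\rho_j$ vanishes for $j=1$. For $j\ge2$ its logarithmic derivative is $\delta_j-\delta_{j-1}$, which is non-positive by Messerli's theorem. Hence $1/\rho_j$ is convex in $x$, and the tangent inequality reads

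$$\rho_j(x+p)\,\big(1+p\,\delta_j(x)\big)\le\rho_j(x).\tag{7}$$

*Step 3: comparison with the price.* We show by backward induction that

$$u^j_n\ge\rho_j\big((k-1)p\big)\,V_n(k)\qquad(j\ge0,\ k\ge1).\tag{8}$$

The case $j=0$ is trivial. For $j\ge1$, rewrite (5) as

$$u_n^j=\max\{\bar u_n^j,\ F_n+(1-p)\bar u_n^j+p\bar u_n^{j-1}\}.$$

If $V_n(k)=\bar V_n(k)$, the first term gives (8). Otherwise $V_n(k)=F_n+C$ with $C=\bar V_n(k-1)$. For $k=1$ we have $C=0$, and the second term gives (8).

For $k\ge2$, put $x=(k-2)p$ and $\lambda=\rho_j(x+p)$. By induction $\bar u_n^i\ge\rho_i(x)C$ for all $i$. Averaging the two terms with weights $1-\lambda$ and $\lambda$, and using (7), we get

$$u_n^j\ge\lambda F_n+\big(\rho_j(x)-\lambda p\,\delta_j(x)\big)C\ge\lambda(F_n+C).$$

This proves (8).

*Step 4: the estimate.* The binomial theorem gives $1/B(i,x)=\int_0^\infty e^{-t}(1+t/x)^i\,dt$. So $B$ decreases in $i$ and increases in $x$. Let $j=\lceil h/s\rceil$. Then $j\ge m/2$ and $(h-1)p\le j$, so (6) and (8) yield

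$$L_m\le B(j-1,j)\,V_0(h).$$

Integration by parts gives $1/B(j,j)=1+1/B(j-1,j)\le2/B(j-1,j)$. The inequality $\log(1+z)\ge z-z^2/2$ for $z\ge0$ gives

$$\frac1{B(j,j)}\ge\int_0^\infty e^{-t^2/(2j)}\,dt=\sqrt{\pi j/2}.$$

Therefore $B(j-1,j)\le4/\sqrt{\pi m}\le3/\sqrt m$, which proves part 2. □

### 4.3 Put Options with Non-zero Interest Rate

We describe the examples without prices first. A *game* is a lattice with rewards $f_n\ge0$ whose non-terminal nodes are of two kinds.

- At a *choice node*, $\bar X_n$ is the minimum of $X$ over the children. We think of an opponent as selecting the child.
- A *coin node* has two children, each with reward zero and no other parent. Here $\bar X_n$ is the average of $X$ over the two.

Values and policies are defined as in Sect. 3.

**Lemma 2.** *Given a game, $K>0$, $R>1$ and $\eta\in(0,1)$, there are $\epsilon>0$ and an arbitrage-free market on an enlarged lattice with the following property. For every policy, the price it supports for the put with strike $K$ lies between $(1-\eta)\epsilon$ and $\epsilon$ times its value in the game. The market is complete if every choice node of the game has only one child.*

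*Proof.* Write $K_t=KR^{-t}$, and choose $\epsilon$ with $(T+\max f)\epsilon<K_T-K_{T+1}$. Give the two children of a coin node $n$ the prices $S_n\pm\epsilon$. Give every other node $n$ at date $t$ the price $K_t-\epsilon f_n$.

Every price at date $t$ then exceeds $K_{t+1}$, and a child of a coin node at date $t$ has price above $K_t$. So the put pays $\epsilon f_n$ at every node. Moreover, each child of a choice node has a lower price than that node.

Add a chain of nodes, one for each date $t\ge1$, with a large constant price $M$. The put is worthless on this chain. Give each choice node the next node of the chain as an additional child. The resulting market is arbitrage-free, and it is complete in the stated case.

At a choice node $n$, the extreme points of $\mathcal Q_n$ correspond to the original children. Each puts mass at least $1-S_n/M$ on that child and the rest on the chain. The claim follows by backward induction once $M$ is large enough. □

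The same bounds hold for $V_0(k)$, which is a maximum over policies. In the examples, a run of dates means a chain of nodes with one child each. All branching takes place at nodes of reward zero. The estimates allow the holder to waste rights at such nodes.

**Example 1 (Complete Market).** Let $N$ be the power of two with $2m\le N<4m$. Let $d=\lfloor h/(4N)\rfloor$, so that $d\ge h/(32m)$. Coins draw $i$ uniformly from $\{1,\dots,N\}$, and we put $\kappa=(4i-2)d$. One more coin is then tossed.

- Heads leads to $h-\kappa$ dates paying 1.
- Tails leads to $h-\kappa-d$ dates paying 1, followed by $d$ dates paying 0.

The two branches belonging to $i$ then merge. They continue through $d$ dates paying $1/2$, followed by $\kappa$ dates paying 1. An unrestricted holder earns $h$ after heads and $h-d/2$ after tails.

Fix an $m$-region policy and an index $i$. Let $\ell_1$ and $\ell_0$ be its shortfalls from these amounts after heads and tails. Let $k_1,k_0$ be its counts on arrival at the merge, and $a_1,a_0$ its numbers of exercises at reward $1/2$. Then

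$$\ell_1\ge\max\{k_1,\kappa\}-\tfrac{a_1}2-\min\{k_1-a_1,\kappa\},$$
$$\ell_0\ge\max\{k_0,\kappa+d\}-\tfrac d2-\tfrac{a_0}2-\min\{k_0-a_0,\kappa\}.$$

Bounding each minimum by one of its arguments, or by their average, gives

$$2\ell_1\ge\max\{a_1,\,|k_1-\kappa|\},\qquad2\ell_0\ge\max\{d-a_0,\,|k_0-\kappa-d|\}.\tag{9}$$

Call $i$ *good* if the integers in $(\kappa-2d,\kappa+2d)$ lie in one block. These $N$ intervals are disjoint, so at most $m-1$ indices are not good.

For good $i$ we have $\ell_0+\ell_1\ge d/2$. If not, (9) keeps both counts in that interval throughout the dates paying $1/2$. The policy then uses the same region on both branches, so $a_0=a_1$, and (9) gives a contradiction.

At least half of the indices are good. Hence the game has $L_m\ge d/8\ge h/(256m)$, while $V_0(1)\le1$.

**Example 2 (Incomplete Market).** Let $N=96m$, $d=\lfloor h/N\rfloor$ and $\kappa=h-Nd$, so that $d\ge h/(192m)$. We use a random walk potential, a device that goes back to Cover [5] in sequential prediction. Let $W_r$ be a sum of $r$ independent fair steps $\pm d/2$, and put

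$$G_r(z)=\mathbb E\min\{z+W_r,0\}.$$

This function is concave, with slopes in $[0,1]$. The values of $W_{r-1}$ are spaced $d$ apart, and each has probability at most $1/\sqrt r$. Therefore

$$G_{r-1}(z)-G_r(z)=\tfrac12\,\mathbb E\big(\tfrac d2-|z+W_{r-1}|\big)^+\le\frac d{4\sqrt r}.\tag{10}$$

Let $\Phi\subset[0,1]$ be the finite set of right derivatives of $G_1,\dots,G_N$. The game consists of $N$ rounds followed by $\kappa$ dates paying 1. In each round the opponent chooses $f\in\Phi$, and a coin is tossed.

- Heads leads to $d$ dates paying $2-f$.
- Tails leads to $d$ dates paying 0.

The two branches then merge and pass through $d$ *shared* dates paying $f$. All paths merge again at the end of the round.

An unrestricted holder can take the rewards $2-f$ after heads and the rewards $f$ after tails. This uses $d$ rights and earns $d$ on average, whatever $f$ is. Thus $V_0(h)\ge h$.

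Now fix an $m$-region policy. With $r$ rounds to go and count $k$, put $z=k-rd-\kappa$. Let the opponent choose $f$ to be the right derivative of $G_r$ at $z$. By concavity,

$$uf+G_r(z-u)\le G_r(z)\qquad\text{for all real }u.\tag{11}$$

Let $a_1$ and $a_0$ be the numbers of exercises at the shared dates after heads and tails. Let $Y$ be the reward of the round and $z'$ the next value of $z$. The slopes of $G_{r-1}$ lie between $0$ and $1\le2-f$. With $a_1,a_0$ held fixed, $Y+G_{r-1}(z')$ is therefore largest if, before the merge, the holder takes the $d$ rewards after heads and uses no other rights. Hence

$$\mathbb E[Y+G_{r-1}(z')]\le d+\tfrac12\big[a_1f+G_{r-1}(z-a_1)\big]+\tfrac12\big[(a_0-d)f+G_{r-1}(z-a_0+d)\big].$$

If $a_0=a_1$, put $u=a_1-d/2$. The right side equals $d+uf+G_r(z-u)$, which is at most $d+G_r(z)$ by (11).

If $a_0\ne a_1$, call the round *revealing*. By (10) and (11), the right side is then at most $d+G_r(z)+d/(4\sqrt r)$.

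Regard $\{0\}$ as an extra block with an empty region. In a revealing round the count must leave its block on at least one branch, since otherwise both branches would use the same region at the shared dates. Along any path the count changes block at most $m$ times. So the number $J$ of revealing rounds satisfies $\mathbb EJ\le2m$.

Initially $z=0$, and the final dates pay at most $\kappa+G_0(z)$. Summing over the rounds and using $\sum_{r\le J}r^{-1/2}\le2\sqrt J$ gives

$$U_0(h)\le h+G_N(0)+\tfrac d2\,\mathbb E\sqrt J\le h-\tfrac12\mathbb E|W_N|+\tfrac d2\sqrt{2m}.$$

Since $\mathbb EW_N^4\le3(\mathbb EW_N^2)^2$, Hölder's inequality gives $\mathbb E|W_N|\ge\frac d2\sqrt{N/3}=2d\sqrt{2m}$. Hence the game has

$$L_m\ge\tfrac d2\sqrt{2m}\ge\frac h{272\sqrt m},$$

while $V_0(1)\le2$.

Applying Lemma 2 with small $\eta$ to the two examples proves part 3. □

### 4.4 Path-Independent Exercise and Relative Errors

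With one region, the holder ignores the path until the rights run out. In this case the constant can be found exactly.

**Corollary 1.** *In every arbitrage-free lattice market, some one-region policy supports at least a fraction $h/(2h-1)$ of $V_0(h)$. If incomplete markets are allowed, no larger fraction can be guaranteed, even for puts with given $K>0$ and $R>1$.*

*Proof.* Take $m=1$ in (6) and (8), and note that $\rho_1((h-1)/h)=h/(2h-1)$.

For sharpness let $h\ge2$. Arrange $h$ stages in series, each consisting of $h-1$ dates paying 1, and add a final date paying $h$. The opponent selects any non-empty run of consecutive stages. Before and after that run, the path follows chains of zero rewards. An unrestricted holder earns $2h-1$.

If a region misses some stage, the opponent selects that stage alone. If it meets every stage, the opponent selects them all, and the rights run out before the final date. In both cases the holder earns at most $h$. Now apply Lemma 2. □

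Part 1 of Proposition 1 is stated in terms of $V_0(1)$, which can be much larger than $V_0(h)/h$. At the cost of a logarithm, the advantage of complete markets persists for relative errors.

**Corollary 2.** *In a complete market, let $\nu\ge2$ be an integer and let $m=1+\nu(1+\lceil\log_2\nu\rceil)$. Then $L_m\le22\,V_0(h)/\nu$.*

*Proof.* We may assume $h>\nu$. We reserve $w=\lceil h/\nu\rceil$ rights for unusually large payoffs. Define

$$\alpha_n=\bar\alpha_n+(F_n-\bar\alpha_n)^+/w,$$

so that $w\alpha_0=\mathbb E\sum_t(F_t-\bar\alpha_t)^+$. By (6) with $s=w$, the region $\{F>\bar\alpha\}$ earns at least $w\alpha_n$ from node $n$ with $w$ rights. In particular $w\alpha_0\le V_0(h)$.

Let $F^*=\min\{F,\bar\alpha\}$, and mark the quantities of this claim with a star. Backward induction gives $V_n^*(1)\le\bar\alpha_n$. So any midpoint policy for $F^*$ exercises on $\{F>\bar\alpha\}$ as long as it has rights.

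Use such a policy for the first $h-w$ rights, and the region $\{F>\bar\alpha\}$ for the last $w$. All the excesses $(F_t-\bar\alpha_t)^+$ up to the switch are collected. After it, the reserve earns at least the expected sum of the remaining excesses. Since $F=F^*+(F-\bar\alpha)^+$, we obtain

$$U_0(h)\ge U_0^*(h-w)+w\alpha_0,\qquad V_0(h-w)\le V^*_0(h-w)+w\alpha_0.$$

Concavity gives $V_0(h)-V_0(h-w)\le2V_0(h)/\nu$. It remains to bound the regret for $F^*$.

Cover its counts by the ranges $(0,w],(w,2w],(2w,4w],\dots$, of which at most $1+\lceil\log_2\nu\rceil$ are needed. Split a range of length $A$ into at most $\nu$ blocks of length at most $s=\lceil A/\nu\rceil$, discarding counts above $h-w$. If $s=1$ there is no regret. Otherwise $s\le2A/\nu$.

By Lemma 1, the first range contributes at most $4w\alpha_0/\nu\le4V_0(h)/\nu$. For a range $(A,2A]$ we have $A-s+1>A/2$. Extending $V_0^*$ linearly between integers, we bound its contribution by

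$$\frac{4A}\nu\,v_0^*(A-s+1)\le\frac{16}\nu\big(V_0^*(A/2)-V_0^*(A/4)\big).$$

These terms telescope to at most $16V_0(h)/\nu$. The three contributions add up to $22V_0(h)/\nu$. □

## 5 Conclusions

The single exercise region that suffices for a put at zero interest [8] can lose almost half of the lower hedging price at any positive rate. Still, the number of regions needed for a relative error $\varepsilon$ is bounded independently of the number of rights, the horizon and the lattice. In the worst case it is of order $\varepsilon^{-2}$ in incomplete markets. In complete markets it lies between the orders $\varepsilon^{-1}$ and $\varepsilon^{-1}\log(1/\varepsilon)$, and it is of order $\varepsilon^{-1}$ when the error is measured against $hV_0(1)$.

We leave open whether the logarithm in Corollary 2 can be removed, and whether the lower bounds persist when non-consecutive counts may share a region.

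## References

1. K. Ano, Multiple stopping and exercise boundaries for American put options. arXiv:2610.30637 (2026)
2. A. Arlotto, I. Gurvich, Uniformly bounded regret in the multi-secretary problem. Stoch. Syst. **9**(3), 231–260 (2019)
3. O. Bardou, S. Bouthemy, G. Pagès, When are swing options bang-bang and how to use it? arXiv:0705.0466 (2007)
4. R. Carmona, N. Touzi, Optimal multiple stopping and valuation of swing options. Math. Financ. **18**(2), 239–268 (2008)
5. T.M. Cover, Behavior of sequential predictors of binary sequences, in *Transactions of the Fourth Prague Conference on Information Theory* (1965), pp. 263–272
6. C. Edirisinghe, V. Naik, R. Uppal, Optimal replication of options with transaction costs and trading restrictions. J. Financ. Quant. Anal. **28**, 117–138 (1993)
7. A.N. Elmachtoub, J. Shi, The power of static pricing for reusable resources. arXiv:2302.11723 (2023)
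8. M. Giandomenico, M.Ç. Pınar, Pricing multiple exercise American options by linear programming, in *Optimal Financial Decision Making under Uncertainty*, ed. by G. Consigli et al. (Springer, 2017), pp. 137–150
9. J. Glimm, Solutions in the large for nonlinear hyperbolic systems of equations. Commun. Pure Appl. Math. **18**, 697–715 (1965)
10. P. Jaillet, E.I. Ronn, S. Tompaidis, Valuation of commodity-based swing options. Manage. Sci. **50**(7), 909–921 (2004)
11. J. Jiang, Constant approximation for network revenue management with Markovian-correlated customer arrivals. arXiv:2305.05829 (2023)
12. A.J. King, Duality and martingales: a stochastic programming perspective on contingent claims. Math. Program. Ser. B **91**, 543–562 (2002)
13. Y. Ma, P. Rusmevichientong, M. Sumida, H. Topaloglu, An approximation algorithm for network revenue management under nonstationary arrivals. Oper. Res. **68**(3), 834–855 (2020)
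14. N. Meinshausen, B.M. Hambly, Monte Carlo methods for the valuation of multiple-exercise options. Math. Financ. **14**(4), 557–583 (2004)
15. E.J. Messerli, Proof of a convexity property of the Erlang B formula. Bell Syst. Tech. J. **51**(4), 951–953 (1972)
16. Y. Tashiro, Pricing swing options in an incomplete market. Technical report METR 2009-43, University of Tokyo (2009)
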